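# Polysemanticity Costs Width: A Sharp Law for Monosemantic Neurons in MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer perceptrons (MLPs) trained on regression problems with $K$ clusters have been observed to develop monosemantic neurons, which fire mostly on one cluster. We ask whether a network could fit such data without them. Consider accurate two-layer ReLU networks with $m\ge K$ neurons and polynomially bounded weights, on well-separated clusters with routing noise $\sigma$. We prove that the least possible value of the network's largest monosemanticity score is
$$\max\{\sigma^3(K/m)^4,\ 1/K\},$$
up to factors $K^{o(1)}$. Thus, when $\sigma=K^{-o(1)}$, near-linear width forces monosemanticity on this scale, however the network is trained. Removing it entirely takes width $K^{5/4+o(1)}$. The corresponding width is $K^{7/6+o(1)}$ for ReGLU, while GELU and SwiGLU networks can be fully polysemantic at near-linear width.

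## 1 Introduction

Polysemantic neurons are usually explained by a shortage of neurons: a network with more features than units must make the units share [2, 3]. On this account, width is what makes monosemanticity affordable.

Abedsoltan, Boix-Adsera, Kalogiannis and Belkin [1] recently studied a model in which monosemanticity can be measured exactly. Inputs come from $K$ Gaussian clusters with means $\mu_c$, and on cluster $c$ the response is
$$Y=g(\langle X,v_c\rangle).$$
They distinguish two properties of a neuron. It is *specialized* if its weights align with $\operatorname{span}\{\mu_c,v_c\}$ for one $c$. Its *monosemanticity score* is the share of its mean squared activation that comes from that cluster. Uniform firing has score $1/K$, and exclusive firing has score $1$.

Their experiments find both properties, but their theorems concern only specialization. In fact, the ramp neurons in their approximation theorem fire on every cluster. The unwanted responses cancel in pairs, and the cancellation is exact because that theorem assumes noiseless routing coordinates. Their experiments use noisy ones. This raises a question:

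> Once routing is noisy, can a network still cancel its neurons' responses on the wrong clusters, or must it silence them?

**Main contributions.** We show that cancellation remains possible but has a price in width, and we determine the price.

**(a) Narrow networks are forced to be monosemantic.** Every accurate ReLU network of width $m\ge K$ with polynomially bounded weights has, for most clusters, a neuron with score at least $K^{-o(1)}\sigma^3(K/m)^4$ on that cluster. Nothing is assumed about training or specialization.

**(b) Both exponents are sharp.** Perfectly specialized networks attain this bound, until it reaches the floor $1/K$.

**(c) The price depends on the activation.** For $\sigma=(\log K)^{-3}$ and $m\ge K\log^3K$, the results are as follows, up to factors $K^{o(1)}$.

| Activation | Least possible top score | Width at which all scores can be $1/K$ |
|---|---|---|
| ReLU | $\max\{(K/m)^4,1/K\}$ | $K^{5/4}$, necessary and sufficient |
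| ReGLU | $\max\{(K/m)^6,1/K\}$ | $K^{7/6}$, necessary and sufficient |
| GELU, SwiGLU | $1/K$ | $K$ suffices |

### 1.1 Discussion

Above one neuron per cluster, the usual role of width is reversed. A ReLU network with $O(K)$ monosemantic neurons fits the data, and it is the polysemantic solutions that need extra neurons. Very little noise produces this effect: at near-linear width, scores are forced above the floor as soon as $\sigma$ exceeds $K^{-1/3}$ by a power of $K$.

In all three specialization experiments of [1], ReLU has a higher mean score than GELU, and ReGLU a higher one than SwiGLU. Our results give a mechanism consistent with that ordering. They are asymptotic, however, and do not predict the values measured at $K\le50$. They determine scores only up to $K^{o(1)}$, and they allow a neuron to be replaced by its mirror image (Section 2).

### 1.2 Prior Work

**Monosemanticity and superposition.** Toy models relate polysemanticity to limited capacity [2, 3]. Jermyn, Schiefer and Hubinger [4] find empirically that monosemantic and polysemantic minima can have equal loss, and that wider trained models are more monosemantic. The idea that negative biases suppress interference appears in [2, 4], and Bricken et al. [5] observe that input noise produces sparse activations. For sparse autoencoders, Mencattini et al. [6] show that monosemanticity can cost rate or distortion. We know of no earlier lower bound on monosemanticity in terms of width.

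**Clustered data and mixtures of experts.** The closest work is [1], from which we take the data model, the score, and the starting point of our construction. Kawata et al. [7] analyze explicit routing on clustered single-index data. Boix-Adsera [8] studies when dense MLPs can be approximated by sparse mixtures of experts.

**Techniques.** Approximating a curved function by $N$ linear pieces leaves squared error of order $N^{-4}$, a fact behind several ReLU lower bounds [9, 10]. Our target needs only $O(K)$ neurons, so counting pieces is not enough. We must transfer information between distant clusters and show that the $K$ costs add. The transfer uses an idea familiar from limited-data tomography, that local data still reveal singularities [14]. Lemma 6 is a power-sum inequality of Turán–Cassels type [11], and the first step of Lemma 7 is a case of Vybíral's variant of the Schur product theorem [12]. Chen et al. [13] apply different power-sum estimates to ReLU moment tensors.

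### 1.3 Paper Structure

Section 2 defines the networks and the score. Section 3 states the results and sketches their proofs. Appendix A contains the full proofs.

## 2 Preliminaries

We write $C$ for the cluster label and $\mathcal L(f)=\mathbb E(f(X)-Y)^2$ for the loss. The standard normal density is $\varphi$, and $G\sim\mathcal N(0,1)$.

**Activations.** A network of width $m$ is $f=b_{\rm out}+\sum_{j\le m}a_jh_j$, where
$$h_j=\phi(\ell_j)\quad\text{(ReLU, GELU)},\qquad h_j=\phi(\ell_j)\,\ell_j'\quad\text{(ReGLU, SwiGLU)},$$
and $\ell_j,\ell_j'$ are affine functions of $X$. Here $\phi(t)=t_+$ for ReLU and ReGLU, $\phi(t)=t\,\mathbb P(G\le t)$ for GELU, and $\phi(t)=t/(1+e^{-t})$ for SwiGLU.

**Monosemanticity.** Following [1], the score of a neuron $h$ on cluster $c$ is
$$M_c(h)=\frac{\mathbb E[h(X)^2\mid C=c]}{\sum_{r=1}^K\mathbb E[h(X)^2\mid C=r]}.$$
Neurons that vanish identically are discarded.

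The *mirror* $\bar h_j$ is obtained by replacing $\ell_j$ with $-\ell_j$. Since $t_+-(-t)_+=t$, any set of ReLU neurons can be replaced by their mirrors without changing $f$, using two more neurons for the affine correction. Accuracy therefore cannot determine orientations, and we score both:
$$M_{j,c}=\max\{M_c(h_j),M_c(\bar h_j)\},\qquad M(f)=\max_{j,c}M_{j,c}\ \ge\ \frac1K .$$

## 3 Theory

Theorem 1 bounds the scores from below in every accurate network. Theorem 2 constructs networks with small scores. Both use the following distribution, which is Data Setting 2 of [1] with routing noise added as in their experiments.

> **Data Setting 1 (Gaussian mixture with noisy routing).** Let $d=2K$, $\mu_c=[e_c;0]$, $v_c=[0;e_c]$ and $0<\sigma\le1$. Draw $C$ uniformly from $[K]$. Given $C=c$, let
> $$X=(x,z)\sim\mathcal N\big(\mu_c,\operatorname{diag}(\sigma^2I_K,I_K)\big),\qquad Y=g(z_c).$$
> The link $g$ is fixed, bounded, Lipschitz and nonconstant.

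### 3.1 Narrow ReLU and ReGLU Networks Must Contain Monosemantic Neurons

**Theorem 1 (Limited width forces monosemanticity).** Fix $A<\infty$ and $\delta\in(0,1)$. There are $C_0,K_0$, depending only on $g,A,\delta$, such that the following holds for $K\ge K_0$. Let $f$ be a ReLU or ReGLU network of width $m\ge K$, with all parameters bounded by $K^A$ and $\mathcal L(f)\le1$. Put
$$\theta=\sigma^3(K/m)^4\quad\text{(ReLU)},\qquad \theta=\sigma^7(K/m)^6\quad\text{(ReGLU)},$$
and suppose $\theta\ge1/K$. Then, for all but $(C_0\mathcal L(f)+\delta)K$ clusters $c$, some neuron $j$ satisfies
$$M_{j,c}\ge K^{-\delta}\theta\qquad\text{and}\qquad|\operatorname{Corr}(\ell_j(X),z_c\mid C=c)|\ge K^{-\delta}.$$

The squared correlations of one neuron sum to at most one over $c$. So when $\mathcal L(f)\to0$, the theorem produces $K^{1-o(1)}$ distinct neurons.

**Proof sketch.** Let $N=m/K$. The exponents come from the following picture. A cluster is served by about $N$ neurons whose kinks differ in angle by at least about $\sigma$. If they fire with probability $p$ on another cluster, the best cancellation there leaves mean square $p\sigma^3N^{-4}$. Summing over the $K$ groups gives $Kp\,\sigma^3N^{-4}\lesssim1$, and the score is about $1/(Kp)$.

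A general network has no such groups, and its large weights may cancel in complicated ways. We therefore work with one Hermite coefficient of $g$, of large fixed degree. For a typical cluster $c$, only $NK^{o(1)}$ neurons affect that coefficient. Their contribution is a superposition of exponential sums with that many terms, evaluated at frequency zero.

A power-sum inequality bounds each such value by values at frequencies between about $1/\sigma$ and $N/\sigma$. Those frequencies can be read from the Hermite tensors of $f$ on a different cluster, unless the neurons' kinks avoid it. Different $c$ use orthogonal parts of these tensors, so their costs add.

### 3.2 Extra Width or a Smooth Activation Removes Monosemanticity

**Theorem 2 (Specialized networks can be polysemantic).** There is an absolute constant $C_1$ with the following property. Fix $\varepsilon>0$. Let $K$ be sufficiently large, $\sigma\le(\log K)^{-3}$, and $K\log^3K\le m\le K^2$. For each activation there is a network of width at most $m$, with parameters bounded by $K$ and $\mathcal L(f)\le\varepsilon$, such that
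$$M(f)\le(\log K)^{C_1}\cdot\begin{cases}\max\{\sigma^3(K/m)^4,\,1/K\},&\text{ReLU},\\ \max\{\sigma^5(K/m)^6,\,1/K\},&\text{ReGLU},\\ 1/K,&\text{GELU, SwiGLU}.\end{cases}$$
The weights of each neuron lie in $\operatorname{span}\{\mu_c,v_c\}$ for a single $c$.

**Proof sketch.** We start from a spline approximation of $g$ and modify it in the Gaussian tails so that many of its moments vanish. On a wrong cluster, the neurons implementing it produce a narrow oscillation. Averaging slightly shifted copies of these neurons removes the oscillation, up to a quadrature error governed by the smoothness of the activation. A negative bias suppresses what remains. GELU and SiLU are already continuous averages of shifted ReLUs, so they incur no quadrature error.

Call a sequence of networks *consistent* if $\mathcal L(f)\to0$ as $K\to\infty$.

**Corollary 3 (The width–noise law).** Fix $\alpha,\beta\ge0$, and let $m=\lceil K^{1+\alpha}\log^3K\rceil$ and $\sigma=K^{-\beta}(\log K)^{-3}$. Among consistent sequences of ReLU networks of width at most $m$ with polynomially bounded parameters, the least achievable value of $M(f)$ is
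$$K^{-\min\{4\alpha+3\beta,\,1\}+o(1)}.$$
For ReGLU with $\beta=0$ it is $K^{-\min\{6\alpha,1\}+o(1)}$. For GELU and SwiGLU it is $K^{-1+o(1)}$.

*Proof.* The lower bounds follow from $M(f)\ge1/K$ and from Theorem 1 with $\delta$ arbitrarily small. The upper bounds follow from Theorem 2 with $\varepsilon\to0$ slowly. ∎

For ReGLU with $\beta>0$ the bounds do not match: they place the exponent of $\sigma$ between $5$ and $7$.

## A Proofs for Section 3

Throughout, $K\to\infty$, and constants may depend on all quantities declared fixed. The symbol $\lesssim$ hides a constant, and $\lessapprox$ hides a fixed power of $\log K$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(K^{-p})$ for every fixed $p$. Tensor norms are Frobenius norms.

### A.1 Proof of Theorem 1

We first deduce the theorem from Lemma 4. That lemma rests on Lemma 5, which in turn uses Lemmas 6 and 7.

Divide the routing coordinates by $\sigma$ and put $R=1/\sigma$. Cluster $c$ becomes $\mathcal N(R\mu_c,I_d)$. Call $\ell_j(X)=\langle w_j,X\rangle+b_j$ *normalized* if $\|w_j\|=1$. On cluster $c$ it then has law $\mathcal N(t_{j,c},1)$, where $t_{j,c}=b_j+R\langle w_j,\mu_c\rangle$, and its correlation with $z_c$ is $\langle w_j,v_c\rangle$. By orthogonality,
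$$\sum_c(t_{j,c}-b_j)^2\le R^2,\qquad\sum_c\langle w_j,v_c\rangle^2\le1.\tag{1}$$

Define $\mathfrak e(t)=\mathbb E[(t+G)_+^2(1+G^2)]$. This function is increasing, with $\mathfrak e(t)\lesssim1+t^2$ and $\mathfrak e'(t)\lesssim1+|t|$. For $t\le2$ it also satisfies $\mathfrak e(t)\lesssim(1+t^2)\varphi(t)$.

**Lemma 4 (Selective gates).** Fix $\kappa\in\{1,2\}$, $\eta\in(0,1/36]$ and $A'\ge1$, and put $H=K^\eta$. Suppose $N\ge1$ and
$$\Gamma:=N^{2\kappa+2}R^{2\kappa+1}\le64K.$$
Let $f$ be an affine function plus $\sum_{j\le NK}a_j(\ell_j)_+^\kappa$, with normalized $\ell_j$, $\sum_j|a_j|\le K^{A'}$ and $\mathcal L(f)\le2$. For all but $(O(\mathcal L(f))+o(1))K$ clusters $c$, there is a $j$ such that $\ell_j$ or $-\ell_j$ satisfies
$$|\langle w_j,v_c\rangle|\ge\frac1H,\qquad\varphi(t_{j,c})\ge K^{-2},\qquad\sum_r\mathfrak e(t_{j,r})\lesssim H^{35}\Gamma\,\varphi(t_{j,c}).\tag{2}$$

*Proof of Theorem 1.* Take $\eta=\delta/36$. Neurons with constant $\ell_j$ contribute an affine function. Normalize the other $\ell_j$ by homogeneity; the readout weights remain polynomially bounded. For ReLU, apply Lemma 4 with $\kappa=1$ and $N=m/K$, so that $\Gamma=1/\theta$.

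For ReGLU, Taylor's theorem gives
$$\left|\ell_+\ell'-\frac{(\ell+\epsilon\ell')_+^2-\ell_+^2}{2\epsilon}\right|\le\frac\epsilon2\,(\ell')^2.$$
Let $\epsilon$ be a sufficiently large fixed power of $1/K$. This approximates $f$ within $o(1)$ in $L^2$ using $2m$ squared ReLUs with polynomially bounded readout weights. Apply Lemma 4 with $\kappa=2$ and $N=2m/K$, so that $R^2\Gamma=64/\theta$.

The lemma may select the normalization of some $\ell_j+\epsilon\ell_j'$. By (1) and (2), its cluster means are $O(K)$. For small enough $\epsilon$, its means and weight vector are therefore within $O(K^{-9})$ of those of $\ell_j$. This changes the sum in (2) by $O(K^{-7})$, so (2) holds for $\pm\ell_j$ itself up to constant factors.

It remains to convert (2) into a score. Write the selected neuron or its mirror as $h=\ell_+\ell'$, with $\ell'=1$ for ReLU. On cluster $r$,
$$\ell=t_r+G,\qquad \ell'=t_r'+s_1G+s_2G',$$
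where $G'$ is an independent standard normal. Put $W_r=(t'_r)^2+s_1^2+s_2^2$. Then
$$\mathbb E[h^2\mid C=r]\le2W_r\,\mathfrak e(t_r).$$

On cluster $c$, restrict to $G\in[1-t_c,2-t_c]$, where $\ell\ge1$. Since $|t_c|=O(\sqrt{\log K})$, the density of $G$ there is at least $K^{-o(1)}\varphi(t_c)$. The integral of $(t_c'+s_1y)^2+s_2^2$ over $y$ in this interval is $\gtrsim W_c/(1+t_c^2)$. Hence
$$\mathbb E[h^2\mid C=c]\ge K^{-o(1)}W_c\,\varphi(t_c).$$

For ReLU, $W_r=W_c=1$. For ReGLU, $(t'_r-t'_c)^2\le2R^2(s_1^2+s_2^2)$, so $W_r\lesssim R^2W_c$. In both cases, (2) gives $M_c(h)\ge K^{-o(1)}H^{-35}\theta\ge K^{-\delta}\theta$. The correlation bound follows from the first inequality in (2). ∎

#### A.1.1 Finding a Selective Gate

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomials and $\psi_n=\mathrm{He}_n\sqrt{\varphi/n!}$. These functions form an orthonormal basis of $L^2(\mathbb R)$. They satisfy $|\psi_n|\le1$ (Cramér's inequality) and
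$$\mathcal H\psi_n=n\psi_n,\qquad\mathcal H=-\partial_t^2+t^2/4-1/2.$$

Call a $K$-dependent smooth function *tame* if it is supported in a ball of radius $\lessapprox1$ about the origin, and its derivatives of each fixed order, including order zero, are $\lessapprox1$.

The next lemma transfers information between clusters. It is proved in Section A.1.2.

**Lemma 5 (Transport inequality).** Fix $\kappa\in\{1,2\}$, $\eta>0$ and an integer $\nu\ge0$, and put $H=K^\eta$. Consider at most $P$ triples $(\alpha_j,w_j,t_j)$, with $\alpha_j,t_j$ real and $\|w_j\|=1$. Let $u$ be a vector with $\|u\|\le B$, where $B\ge1$. Suppose $P$, $B$ and $\sum_j|\alpha_j|$ are at most a fixed power of $K$. Define
$$\mathcal E=\sum_{n\ge\nu}(n+3)^{-\kappa-1}\Big\|\sum_j\alpha_j\psi_n(t_j)\,w_j^{\otimes(n-\nu)}\Big\|^2.$$
If $U$ is tame on $\mathbb R^2$ and $U(-t,-y)=(-1)^\nu U(t,y)$, then
$$\Big|\sum_j\alpha_jU(t_j,\langle w_j,u\rangle)\Big|^2\le H^{12}P^{2\kappa+2}B^{2\kappa+1}\mathcal E+\mathrm{negl}.$$

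*Proof of Lemma 4.*

**Step 1: a coefficient that the network must reproduce.** Since $g$ is not a polynomial, we can fix $q\ge(A'+2)/\eta$ with $\hat g_q:=\mathbb E[g(G)\mathrm{He}_q(G)]/\sqrt{q!}\ne0$. Put
$$\nu=q-\kappa-1,\qquad J_c=\{j:|\langle w_j,v_c\rangle|\ge1/H\}.$$
By (1) and the choice of $q$, each $j$ lies in at most $H^2$ of the sets $J_c$, and
$$\sum_{j\notin J_c}|a_j|\,|\langle w_j,v_c\rangle|^q\le K^{-2}.\tag{3}$$

The $(\kappa+1)$st derivative of $t\mapsto\mathbb E(t+G)_+^\kappa$ is $\kappa!\,\varphi$. Gaussian integration by parts therefore gives
$$\mathbb E[f\,\mathrm{He}_q(z_c)\mid C=c]=\kappa!\sum_ja_j\langle w_j,v_c\rangle^q\varphi^{(\nu)}(t_{j,c}).$$
Let $\mathcal L_c$ be the loss on cluster $c$. If $\mathcal L_c\le\hat g_q^2/4$, then Cauchy–Schwarz and (3) give
$$\Big|\sum_{j\in J_c}a_j\langle w_j,v_c\rangle^q\,\mathrm{He}_\nu(t_{j,c})\varphi(t_{j,c})\Big|\gtrsim1.\tag{4}$$

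**Step 2: the clusters share one energy budget.** Parseval's identity on cluster $r$ implies
$$\sum_{n\ge0}\frac{n!}{(n+\kappa+1)!}\Big\|\sum_ja_j\sqrt{\varphi(t_{j,r})}\,\psi_n(t_{j,r})\,w_j^{\otimes(n+\kappa+1)}\Big\|^2\le\mathbb E[f^2\mid C=r]\lesssim1+\mathcal L_r.$$
The factorial ratio is at least $(n+3)^{-\kappa-1}$. Put
$$\alpha_j^{c,r}=a_j\langle w_j,v_c\rangle^q\sqrt{\varphi(t_{j,r})},$$
and let $\mathcal E_{c,r}$ be the quantity $\mathcal E$ of Lemma 5 for the triples $(\alpha_j^{c,r},w_j,t_{j,r})$ with $j\in J_c$.

For $n\ge\nu$, contract the tensor above with the orthonormal tensors $v_c^{\otimes q}$. Bessel's inequality, with (3) to remove the terms $j\notin J_c$, yields
$$\sum_c\mathcal E_{c,r}\lesssim1+\mathcal L_r.\tag{5}$$

**Step 3: a reference cluster.** Call $j$ *exceptional for $r$* if $|t_{j,r}-b_j|>1$. By (1), the average over $r$ of the number of exceptional indices is at most $NR^2$. So there is a cluster $r_0$ with $\mathcal L_{r_0}\le6$ and at most $3NR^2$ exceptional indices. Discard every cluster $c$ for which one of the following holds.

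- $\mathcal L_c>\hat g_q^2/4$. There are at most $4\mathcal L(f)K/\hat g_q^2$ such clusters.
- $|J_c|>NH^3$. There are at most $K/H$.
- $\mathcal E_{c,r_0}>H/K$. By (5), there are $O(K/H)$.
- $J_c$ contains an index exceptional for $r_0$. There are at most $3NR^2H^2\le3\Gamma^{2/3}H^2=o(K)$.

Fix a remaining cluster $c$. It satisfies (4), and $\mathcal E_{c,c}\lesssim1$ by (5). Write $t_j=t_{j,c}$ and $s_j=t_{j,r_0}$. Then $t_j=s_j+\langle w_j,u\rangle$, where $u=R(\mu_c-\mu_{r_0})$.

**Step 4: some kink meets cluster $c$ and avoids cluster $r_0$.** Put
$$\tau=H^{-32}N^{-2\kappa-2}\ge K^{-2},\qquad\Lambda=H^{-32}K/\Gamma\le K.$$
We claim that some $j\in J_c$ satisfies
$$\varphi(t_j)>\tau\qquad\text{and}\qquad\varphi(t_j)>\Lambda\,\varphi(s_j).\tag{6}$$

Suppose not. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
$$\chi_1(t)=\chi\Big(\log\frac{\varphi(t)}\tau\Big),\qquad\chi_2(s,t)=\chi\Big(\log\frac{\varphi(t)}{\Lambda\varphi(s)}\Big).$$
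Then $\chi_1+(1-\chi_1)\chi_2=1$ at every $(s_j,t_j)$ with $j\in J_c$. Let $\Xi(y)=e^{y/2}\chi(y)$, and define
$$U_1(t,y)=\mathrm{He}_\nu(t)\,\Xi\Big(\log\frac{\varphi(t)}\tau\Big)\chi(t^2-\log^2K)\,\chi(y^2),$$
$$U_2(s,t-s)=\mathrm{He}_\nu(t)\sqrt{\varphi(t)}\,(1-\chi_1(t))\,\Xi\Big(\log\frac{\varphi(t)}{\Lambda\varphi(s)}\Big).$$

Both functions have parity $(-1)^\nu$. They are also tame. Indeed, $\chi$ and $\Xi$ are bounded with bounded derivatives of every order, and their arguments are quadratic polynomials. On the support of $U_2$ we have $\varphi(t)\ge\tau$ and $\varphi(s)\ge\tau/(e\Lambda)$, so $|s|,|t|=O(\sqrt{\log K})$.

The terms of (4) with $|t_j|\ge\log K$ are negligible. So the sum in (4) equals
$$\sqrt\tau\sum_{j\in J_c}\alpha_j^{c,c}U_1(t_j,0)+\sqrt\Lambda\sum_{j\in J_c}\alpha_j^{c,r_0}U_2(s_j,\langle w_j,u\rangle)+\mathrm{negl}.$$
Apply Lemma 5 with $P=NH^3$. For the first term use the zero vector and $B=1$. For the second use $u$ and $B=2R$. Up to constants and negligible errors, the squares of the two terms are at most
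$$\tau H^{30}N^{2\kappa+2}=H^{-2}\qquad\text{and}\qquad\Lambda H^{30}\Gamma\cdot\frac HK=H^{-1}.$$
This contradicts (4), and proves (6).

**Step 5: summing over clusters.** The index $j$ from (6) satisfies the first two inequalities in (2). Choose the sign of $\ell_j$ so that $b_j\le0$. Since $j$ is not exceptional for $r_0$, we have $b_j+1\le2-|s_j|$.

If $t_{j,r}\le b_j+1$, then
$$\mathfrak e(t_{j,r})\le\mathfrak e(2-|s_j|)\lesssim\varphi(s_j)^{1-\eta}\le\big(\varphi(t_j)/\Lambda\big)^{1-\eta}\le H^3\varphi(t_j)/\Lambda,$$
where the last step uses $\varphi(t_j)/\Lambda\ge K^{-3}$. These clusters contribute $O(H^{35}\Gamma\varphi(t_j))$ in total.

For every other cluster, $\mathfrak e(t_{j,r})\le\mathfrak e(t_{j,r}-b_j)\lesssim(t_{j,r}-b_j)^2$. By (1), these contribute $O(R^2)$ in total, and $R^2\le R^2\varphi(t_j)/\tau\le H^{32}\Gamma\varphi(t_j)$. ∎

#### A.1.2 The Transport Inequality

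The next two lemmas use the inequality $|\operatorname{tr}Z|^2\le\operatorname{rank}(Z)\|Z\|_F^2$, valid for every complex square matrix $Z$.

**Lemma 6 (High frequencies control frequency zero).** Let $S(\lambda)=\sum_{j\le P}c_je^{i\lambda y_j}$, with $c_j$ complex and $y_j$ real. For every $L>0$,
$$|S(0)|^2\le\frac2L\int_{L\le|\lambda|\le4PL}|S(\lambda)|^2\,d\lambda.$$

*Proof.* The matrix $\big(S((a-b)\lambda)\big)_{1\le a,b\le2P}$ has rank at most $P$. Hence
$$4P^2|S(0)|^2\le P\cdot2P\sum_{|k|<2P}|S(k\lambda)|^2,$$
which gives $|S(0)|^2\le\sum_{0<|k|<2P}|S(k\lambda)|^2$. Average over $\lambda\in[L,2L]$ and change variables in each term. The claim follows because $\sum_{y/2\le k\le y}1/k\le2$ for all $y\ge1$. ∎

**Lemma 7 (Changing the order of a moment tensor).** Let $Q(k)=\|\sum_{j\le P}c_jw_j^{\otimes k}\|^2$, with $c_j$ real and $\|w_j\|=1$. Let $D\ge2$ be an integer. If $n\ge16D^2$, $k\equiv n\pmod2$ and $|k-n|\le n/D^2$, then
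$$Q(k)\le\Big(1+72PD^2\frac{|k-n|}n\Big)Q(n)+73\cdot2^{-D}\Big(\sum_j|c_j|\Big)^2.$$

*Proof.* We first show that
$$Q(n-2l)\le P\,Q(n)\qquad\text{for integers }0\le l\le n/2.\tag{7}$$
Fix $n-2l$ indices of $\sum_jc_jw_j^{\otimes n}$, and split the other $2l$ evenly into row and column indices. The resulting matrix has rank at most $P$. Its trace is the corresponding entry of $\sum_jc_jw_j^{\otimes(n-2l)}$. Summing the rank inequality over the fixed indices proves (7).

Put $\rho_{ij}=\langle w_i,w_j\rangle$. At positive integers with the parity of $n$, $Q$ agrees with the entire function
$$\widetilde Q(y)=\sum_{\rho_{ij}\ne0}c_ic_j\operatorname{sign}(\rho_{ij})^n|\rho_{ij}|^y.$$
This function is bounded by $(\sum_j|c_j|)^2$ on $\operatorname{Re}y\ge0$. Let $p$ be its degree-$D$ Taylor polynomial at $n$. By Cauchy's estimates,
$$|\widetilde Q-p|\le\vartheta:=2^{-D}\Big(\sum_j|c_j|\Big)^2\quad\text{on }[n/2,3n/2].$$

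Let $W=\max_{[n/2,n]}|p|$. Markov's polynomial inequality gives $|p'|\le4D^2W/n$ on $[n/2,n]$. Every point of this interval is within $2$ of a point of the form $n-2l$ in it. So (7) gives $W\le PQ(n)+\vartheta+8D^2W/n$, and hence $W\le2(PQ(n)+\vartheta)$.

By Chebyshev's extremal property, a polynomial of degree at most $D$ bounded by $1$ on $[-1,1]$ is bounded by $\cosh\sqrt8<9$ on $[1,1+4/D^2]$. Applying this to $p'$ gives
$$|p'|\le72D^2\,\frac{PQ(n)+\vartheta}n\quad\text{on }[n/2,\ n+n/D^2].$$
Integrate from $n$ to $k$ and use $p(n)=Q(n)$. ∎

*Proof of Lemma 5.*

**Step 1: reductions.** Replace each triple by the two triples $(\alpha_j/2,w_j,t_j)$ and $((-1)^\nu\alpha_j/2,-w_j,-t_j)$. This changes neither $\mathcal E$ nor the sum to be bounded. There are now at most $2P$ triples, and
$$T_{n,k}:=\sum_j\alpha_j\psi_n(t_j)w_j^{\otimes k}$$
vanishes unless $k\equiv n-\nu\pmod2$.

By Fourier inversion in $y$, write
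$$U(t,y)=\int V_\omega(t)e^{i\omega y}\frac{d\omega}{1+\omega^2}.$$
Integration by parts shows that the $V_\omega$ are tame uniformly in $\omega$, and that $\|V_\omega\|_\infty\lessapprox(1+|\omega|)^{-p}$ for every fixed $p$. The range $|\omega|>H$ therefore contributes negligibly. It suffices to bound
$$I=\sum_j\alpha_jV(t_j)e^{i\omega\langle w_j,u\rangle}$$
uniformly over $|\omega|\le H$, where $V=V_\omega$.

**Step 2: at high frequency, $u$ is a small shift.** Put $L=H^2B$ and $\Omega=\{\lambda:L\le|\lambda|\le8PL\}$. For $\xi\in\mathbb R^d$, let
$$Z_\lambda(\xi)=\sum_j\alpha_jV(t_j)e^{i\lambda(t_j+\langle w_j,\xi\rangle)}.$$
For fixed $\xi$, the function $\lambda\mapsto Z_\lambda(\xi+\omega u/\lambda)$ is an exponential sum with at most $2P$ terms, whose value at $\lambda=0$ is $I$. By Lemma 6,
$$|I|^2\le\frac2L\int_\Omega|Z_\lambda(\xi+\omega u/\lambda)|^2\,d\lambda.$$

Let $\hat u$ be a unit vector of which $u$ is a multiple. Integrate against the standard Gaussian measure on $\{|\langle\xi,\hat u\rangle|\le1\}$, a set of measure at least $1/2$. The shift $\omega u/\lambda$ is parallel to $\hat u$ and has norm at most one. On this set it therefore changes the Gaussian density by a factor of at most $e^2$. Thus
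$$|I|^2\lesssim\frac1L\int_\Omega\mathbb E|Z_\lambda(\xi)|^2\,d\lambda,\qquad\xi\sim\mathcal N(0,I_d).\tag{8}$$

**Step 3: from frequencies to Hermite tensors.** Fix $\lambda\in\Omega$, and let $\mathcal W_\lambda$ be the set of integers within $H|\lambda|$ of $\lambda^2$. Expanding $\mathbb Ee^{i\lambda\langle w-w',\xi\rangle}=e^{-\lambda^2}e^{\lambda^2\langle w,w'\rangle}$ for unit vectors $w,w'$ gives
$$\mathbb E|Z_\lambda|^2=\sum_{k\ge0}e^{-\lambda^2}\frac{\lambda^{2k}}{k!}\Big\|\sum_j\alpha_jV(t_j)e^{i\lambda t_j}w_j^{\otimes k}\Big\|^2.\tag{9}$$
The Poisson weights with $k\notin\mathcal W_\lambda$ sum to at most $2e^{-H^2/3}$, so those terms are negligible.

Expand $V(t)e^{i\lambda t}=\sum_n\gamma_n\psi_n(t)$. The tensor in (9) is then $\sum_n\gamma_nT_{n,k}$. We have
$$(\mathcal H-\lambda^2)(Ve^{i\lambda t})=\big(-V''-2i\lambda V'+(t^2/4-1/2)V\big)e^{i\lambda t},$$
and the bracket on the right is $\lambda$ times a tame function. Iterating and using Parseval's identity gives
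$$\sum_n(n-\lambda^2)^{2p}|\gamma_n|^2\lessapprox\lambda^{2p}\qquad\text{for each fixed integer }p\ge0.$$
For $p\ge1$, Cauchy–Schwarz yields $\sum_{n\notin\mathcal W_\lambda}|\gamma_n|\lessapprox H^{-p}(H|\lambda|)^{1/2}$, so this tail is negligible. On $\mathcal W_\lambda$ we use Cauchy–Schwarz and the case $p=0$:
$$\Big\|\sum_n\gamma_nT_{n,k}\Big\|^2\lessapprox\sum_{n\in\mathcal W_\lambda}\|T_{n,k}\|^2+\mathrm{negl}.\tag{10}$$

**Step 4: matching the orders.** For $n,k\in\mathcal W_\lambda$,
$$\frac{|k-(n-\nu)|}{n-\nu}\le\frac{6H}{|\lambda|}\le\frac6H.$$
Either $T_{n,k}=0$ by parity, or Lemma 7 applies at order $n-\nu$, with $c_j=\alpha_j\psi_n(t_j)$ and $D=\lceil\log^2K\rceil$. In both cases,
$$\|T_{n,k}\|^2\lessapprox(1+PH/|\lambda|)\,\|T_{n,n-\nu}\|^2+\mathrm{negl}.$$
Since $|\lambda|\le8PL$, $H\le L$ and $n+3\lesssim\lambda^2$,
$$1+\frac{PH}{|\lambda|}\lesssim\Big(\frac{PL}{|\lambda|}\Big)^{2\kappa+2}\lesssim(PL)^{2\kappa+2}(n+3)^{-\kappa-1}.$$

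Insert these bounds into (10), (9) and (8). The negligible errors are uniform, and are summed or integrated over ranges of polynomial size. Each $n$ belongs to $\mathcal W_\lambda$ only when $\big||\lambda|-\sqrt n\big|\le H$, a set of measure at most $4H$. Therefore
$$|I|^2\lessapprox\frac HL(PL)^{2\kappa+2}\mathcal E+\mathrm{negl}=H^{4\kappa+3}P^{2\kappa+2}B^{2\kappa+1}\mathcal E+\mathrm{negl}.$$
As $4\kappa+3\le11$, one more factor of $H$ absorbs the logarithms. ∎

### A.2 Proof of Theorem 2

We return to the original coordinates. For a bivariate network $F$, set
$$f(X)=\sum_{c=1}^KF(x_c,z_c)-(K-1)\,\mathbb EF(\sigma G',G),$$
where $G,G'$ are independent standard normals. Every neuron of $f$ is specialized. Given $C$, the pairs $(x_c,z_c)$ are independent, so
$$\mathcal L(f)\le\mathbb E\big(F(1+\sigma G',G)-g(G)\big)^2+K\,\mathbb EF(\sigma G',G)^2.\tag{11}$$

From now on $x$ and $z$ are scalars. Put $x_0=\sigma\log K\le(\log K)^{-2}$ and $n=\lceil2\log_2K\rceil$. Each $F$ below has polynomially bounded fourth moments under both laws in (11). The event $|\sigma G'|>x_0$ therefore contributes negligibly, and we omit it.

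#### A.2.1 A Common Construction

Take $\kappa=2$ for ReGLU and $\kappa=1$ otherwise. Sampling $g$ against degree-$\kappa$ B-splines on a fine finite grid gives a compactly supported Lipschitz spline $p_0$ with $|p_0|\le\|g\|_\infty$. It can be made arbitrarily close to $g$ in Gaussian $L^2$. Choose $T$ with $\operatorname{supp}p_0\subset[-T,T]$, and put
$$p(z)=\sum_{|l|\le n}(-1)^l\frac{\binom{2n}{n+l}}{\binom{2n}n}\,p_0(z-2Tl).$$

The coefficients have modulus at most one, and the supports have disjoint interiors. So $p$ equals $p_0$ on $[-T,T]$, is bounded by $\|g\|_\infty$, and is Lipschitz uniformly in $K$. Fix $p_0$ and $T$, independently of $K$, so that $\mathbb E(p(G)-g(G))^2\le\varepsilon/2$.

Write $p(z)=\sum_k\gamma_k(z-t_k)_+^\kappa$. There are $O(n)$ terms, with $\gamma_k=O(1)$ and $t_k=O(n)$. Compact support gives $\sum_k\gamma_kt_k^l=0$ for $0\le l\le\kappa$. The binomial theorem and $\binom{2n}n\ge4^n/(2n+1)$ give
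$$\Big|\sum_k\gamma_ke^{-i\omega t_k}\Big|\lesssim n|\sin T\omega|^{2n}.$$

Let $0\le s\le\sqrt{2\log K}$. Let $\rho$ be a signed measure with total mass one, total variation $O(1)$, and $\int|u|\,|\rho|(du)=o(1)$. Define
$$F_0(x,z)=\sum_k\gamma_k\big(z-s+(s-t_k)x\big)_+^\kappa,\qquad F(x,z)=\int F_0(x,z-u)\,\rho(du).$$

For $x>0$ we have $F_0(x,z)=x^\kappa p(s+(z-s)/x)$. So, when $|x-1|\le x_0$,
$$|F(x,z)-p(z)|\lesssim x_0(1+s+|z|)+o(1).$$
The first term of (11) is therefore at most $\varepsilon/2+o(1)$.

For every $x$, the vanishing moments show that $F_0(x,\cdot)$ is supported within $O(n|x|)$ of $s$. Differentiating $\kappa+1$ times, we find that the Fourier transform in $z$ satisfies
$$|\widehat F(x,\omega)|\lesssim n\,|\omega|^{-\kappa-1}\,|\sin(T\omega x)|^{2n}\,|\widehat\rho(\omega)|.\tag{12}$$
It remains to choose $s$ and $\rho$ so that the second term of (11) tends to zero.

#### A.2.2 ReLU and ReGLU

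Put
$$J=\lfloor m/(K\log^3K)\rfloor,\qquad\zeta=2\pi Tx_0,\qquad\Delta=\zeta/J.$$
Let $\rho$ be the law of a sum of $2n$ independent variables, each uniform on $\{0,\Delta,\dots,(J-1)\Delta\}$. It has at most $2nJ$ atoms, all in $[0,2n\zeta]$, and $2n\zeta=O(1/\log K)$.

A squared ReLU is a ReGLU neuron with $\ell'=\ell$. So in both cases $f$ has width $O(Kn^2J)$, which is at most $m$ for large $K$. Define $s\ge0$ by
$$\varphi(s)=\min\Big\{\varphi(0),\ \frac{J^{2\kappa+2}}{K\sigma^{2\kappa+1}\log^8K}\Big\}.\tag{13}$$
Then $\varphi(s)\ge1/K$, so $s\le\sqrt{2\log K}$.

**Loss.** Let $|x|\le x_0$ and put $y=\zeta|\omega|/\pi$. For $|\omega|\le\pi/\Delta$,
$$|\widehat\rho(\omega)|=\left|\frac{\sin(\zeta\omega/2)}{J\sin(\Delta\omega/2)}\right|^{2n}\le\min\{1,1/y\}^{2n},\qquad|\sin(T\omega x)|\le y/2.$$
The product of the last two factors in (12) is thus at most $4^{-n}\min\{y,1\}^{2n}$. These frequencies contribute $O(n^216^{-n}\zeta^{2\kappa+1})$ to $\int|\widehat F|^2d\omega$.

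The function $|\widehat\rho|^2$ has period $2\pi/\Delta$, and its integral over one period is $O(1/\zeta)$. The remaining frequencies therefore contribute at most a constant times
$$n^2\zeta^{-1}\sum_{l\ge1}(\Delta/l)^{2\kappa+2}\lesssim n^2\zeta^{2\kappa+1}J^{-2\kappa-2}.$$
This dominates the first contribution, because $16^{-n}\le K^{-8}$ and $J\le K$.

The function $F(x,\cdot)$ is supported within $O(1/\log K)$ of $s$, where $\varphi\le2\varphi(s)$. Plancherel's theorem and (13) give
$$\mathbb EF(x,G)^2\lesssim\varphi(s)(\log K)^7\sigma^{2\kappa+1}J^{-2\kappa-2}\le\frac1{K\log K}.$$
By (11), $\mathcal L(f)\le\varepsilon$ for large $K$.

**Scores.** A neuron in the group of cluster $c$ has preactivation $z_c-s-u+(s-t_k)x_c$, with $0\le u\le2n\zeta$. On every cluster, its mean is $O(\log K)$ and its variance lies in $[1,2]$. Hence the neuron and its mirror have mean square $\lessapprox1$ on every cluster.

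On each of the $K-1$ other clusters the mean is $-s-u$, so the mirror has mean square $\gtrsim1$. For the neuron itself, restrict the standardized Gaussian noise to
$$\Big[s+u+\frac1{1+s},\ s+u+\frac2{1+s}\Big].$$
There the density is $\gtrsim\varphi(s)$ and the preactivation is at least $1/(1+s)$. So the mean square is $\gtrsim\varphi(s)(1+s)^{-2\kappa-1}$. By (13),
$$M(f)\lessapprox\frac1{K\varphi(s)}\lessapprox\max\Big\{\frac1K,\ \sigma^{2\kappa+1}\Big(\frac Km\Big)^{2\kappa+2}\Big\}.$$

#### A.2.3 GELU and SwiGLU

For SwiGLU take $\ell'=1$, so that in both cases a neuron is $\phi(\ell)$. For both activations, $\phi(t)=\int(t-u)_+\phi''(u)\,du$ and $\int\phi''=1$. Moreover, $\phi''$ is analytic and decays exponentially in the strip $|\operatorname{Im}t|\le1$. Shifting the contour gives $|\widehat{\phi''}(\omega)|\lesssim e^{-|\omega|}$.

Take $s=0$, $\zeta=(\log K)^{-1/2}$ and $\rho(du)=\zeta^{-1}\phi''(u/\zeta)\,du$. Then
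$$F(x,z)=\sum_k\gamma_k\,\zeta\,\phi\big((z-t_kx)/\zeta\big),$$
so $f$ has width $O(K\log K)$.

Let $|x|\le x_0$ and put $y=\zeta|\omega|$. Using $y^{2n-2}e^{-y/2}\le(4n)^{2n}$ in (12), we obtain
$$|\widehat F(x,\omega)|\lesssim n\zeta^2\,(4nTx_0/\zeta)^{2n}\,e^{-y/2}.$$
Since $4nTx_0/\zeta=O((\log K)^{-1/2})$, Plancherel's theorem shows that $\mathbb EF(x,G)^2$ is negligible. By (11), $\mathcal L(f)\le\varepsilon$ for large $K$.

Multiplying a neuron by $\zeta$ does not change its scores, and $\zeta\phi(\pm\ell/\zeta)=(\pm\ell)_++O(\zeta)$ uniformly. After this scaling, each neuron and its mirror have mean square $\lessapprox1$ on their own cluster, and of constant order on the other $K-1$. Hence $M(f)\lessapprox1/K$.

In all four constructions the output bias is $o(\sqrt K)$ and every other parameter is $\lessapprox1$. The powers of $\log K$ hidden in this section are absolute, and one more power absorbs the constants depending on $g$ and $\varepsilon$. This proves Theorem 2. ∎

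**Remark (Monosemantic networks need only linear width).** In Section A.2.1, take $\kappa=1$, $p=p_0$, $\rho=\delta_0$ and the larger threshold $s=2\sqrt{\log K}$. The bound on the first term of (11) is unchanged. Each neuron has mean square of constant order on its own cluster and $K^{-2+o(1)}$ on every other cluster. This gives a ReLU network of width $O(K)$ and loss at most $\varepsilon$ in which every neuron has score $1-o(1)$ on its own cluster.
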